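# Clustering with Arbitrary Overlaps via Successive Removal of Pairs

Claude

*Autonomous unpublished manuscript*

***Abstract*— How strong must the signal in a graph be before its community structure can be found, if nothing is known about how the communities overlap? We study the block model that joins two of $n$ nodes with probability $p$ if they share one of $K$ communities, and with probability $q$ otherwise. Let $\Lambda=n(p-q)^2/(p(1-q))$. For every choice of communities, we determine which pairs share a community, up to an error fraction $O(\sqrt{K/\Lambda})$, in time $2^{O(K)}\mathrm{poly}(n)$. No pure nodes, separation or random memberships are needed. Thus $\Lambda\gg K$ suffices, which is the information-theoretic limit. More generally, a condition of Kesten–Stigum type suffices for every pattern of overlap, and it is tight up to a constant for low-degree polynomials. Under an identifiability condition we also recover the communities exactly.**

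## I. Introduction

For disjoint communities, efficient detection is governed by the Kesten–Stigum bound [2]. Much less is known when a node can join many communities. Ray, Ghaderi, Sanghavi and Shakkottai [1] considered the basic model for this setting, in which the probability of an edge depends only on whether its endpoints share a community. They recover the communities when these are well separated and each has many *pure nodes*, that is, nodes in no other community. They leave the case without pure nodes open.

This paper drops all assumptions on the communities. The distribution of the graph is determined by the *co-membership matrix* $H$, which records the pairs that share a community. Different families of communities can have the same $H$, so $H$ is all that can be learned in general. It is described by $K$ bits per node, and exhaustive search in time $2^{nK}$ learns it once the signal-to-noise ratio $\Lambda$ is large compared with $K$. Its rank, however, can be exponential in $K$, and norm-based convex methods call for $\Lambda\gg K^2$. We reach the optimal order $K$ in time $2^{O(K)}\mathrm{poly}(n)$. To our knowledge this is the first such algorithm whose running time is polynomial in $n$ for fixed $K$.

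The main idea is to remove *pairs*, where [1] removes nodes. A convex relaxation ordinarily pays for the noise on all pairs inside a community, although under heavy overlap most of them are also explained by other communities. We delete the pairs that are already explained and solve a new relaxation, which pays only for the noise on the surviving pairs. Less noise lets us delete more. Each round replaces the surviving mass of the communities by roughly its square root, until the optimal scale is reached.

**Contributions:**

- We give an algorithm, $DetectCoMembers$, that estimates $H$ with error $O(\sqrt{K/\Lambda})$ for arbitrary communities, in dense and sparse graphs, with no logarithmic loss.
- If a fraction $\rho$ of the pairs share a community, the error becomes $O(\sqrt{K\rho/\Lambda})$ in time $2^{O(K/\rho)}\mathrm{poly}(n)$. So $\Lambda\rho\gg K$ gives small relative error. For equal disjoint communities this is the Kesten–Stigum scale.
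- We show that $\Lambda\gg K$ is necessary for all estimators. For low-degree polynomials, $\Lambda\rho\gtrsim K$ is necessary, and the rate $\sqrt{K/\Lambda}$ is tight up to a factor $\sqrt{\log(\Lambda/K)}$.
- We recover identifiable communities exactly, with or without pure nodes.

**Related work:** Abbe and Sandon [3] treat overlaps by making each membership pattern a block. With $2^K$ blocks, the general spectral guarantee [4] gives error of order $2^K/\Lambda$. Arora et al. [5] bound the number of communities per node. Mixed membership results [6], [7] use random memberships and an expected adjacency matrix of rank $K$. Göbel, Ruff and Schiller [8] recover overlapping cliques in polynomial time when the memberships are random. Message passing for the equivalent Boolean matrix problem is studied empirically in [9]. The closest tools for arbitrary memberships are max-norm methods [10], [11] and noise-tolerant learning of halfspaces [12].

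Several of our ingredients come from earlier work. Grothendieck's inequality was brought to block models by Guédon and Vershynin [13]. Linearizing a quadratic form by guessing on a sample is due to Arora, Karger and Karpinski [14], and our use of it resembles graph containers [15]. Iterating on what remains unexplained appears in [1], [12], [16]. Two of our lower bounds apply theorems from [17] and [18].

**Basic notations and definitions:** The graph has node set $V=[n]$ and adjacency matrix $A$. The communities $V_1,\dots,V_K\subseteq V$ are arbitrary sets, with indicator vectors $x_k$. Let $J$ be the all-ones matrix with its diagonal set to zero. Put $H_{uv}=1$ if $u\ne v$ share a community, $H_{uv}=0$ otherwise, and $Z=J-H$. Define

$$\langle X,Y\rangle=\frac1{n^2}\sum_{u\neq v}X_{uv}Y_{uv},\qquad \mathrm{dist}(X,Y)=\frac1{n^2}\sum_{u\ne v}|X_{uv}-Y_{uv}|,\qquad \rho=\langle H,J\rangle .$$

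The product $\circ$ and the positive part $(\cdot)_+$ act entrywise. A *weight matrix* is a symmetric $W\in[0,1]^{n\times n}$ with zero diagonal. Its *community mass* is

$$Q(W)=\sum_{k=1}^K\langle W,x_kx_k^\top\rangle\ \ge\ \langle W,H\rangle .$$

The letters $c,C$ denote positive absolute constants.

**Organization:** Section II gives the algorithm, and Section III its guarantees. Lower bounds are in Section IV and all proofs in Section V. Section VI concludes.

## II. Algorithm Description

As in the guarantees of [1], we take $p$ and $q$ to be known. The algorithm works with the matrix $B=(pJ-A)/(p-q)$, whose mean is $Z$.

### A. Detecting co-members

We keep a weight matrix $W$ that measures how much of each pair is still unexplained. Every round reads a fresh random batch of pairs and lowers $W$. A tolerance $\tau$ limits the weight that is wrongly removed. Since a pair is dropped once it has been read, we make two passes, and each pair is classified by a pass that did not read it. The integer $t\ge1$ trades time for accuracy.

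**Algorithm 1** $DetectCoMembers(B,\Lambda,t)$

1. If $t\ge\Lambda$, output $\widehat H=0$ and stop.
2. Set $R=\lceil\log_2t\rceil$ and $\pi_i=2^{-i-2}$ for $0\le i\le R$. Set $\tau_0=1/4$, and $\tau_i=\pi_i\sqrt{t/\Lambda}$ for $i\geq1$.
3. Form disjoint batches $E_{b,i}$, for $b\in\{1,2\}$ and $0\le i\le R$. Each pair independently joins $E_{b,i}$ with probability $\pi_i$, and joins no batch with the remaining probability.
4. For $b=1,2$, start from $W=J$ and do the following for $i=R,R-1,\dots,0$. Call the final matrix $W^b$.
   - Let $\pi_i'=\pi_i/(1-\sum_{j=i+1}^R\pi_j)$. Set $D=W\circ B/\pi_i'$ on $E_{b,i}$, and $D=0$ elsewhere.
   - $W\leftarrow RemovePairs(W,D,\pi_i\Lambda,\tau_i,t)$.
   - Set $W$ to zero on $E_{b,i}$.
5. For each pair $uv$, choose $b$ with $uv\notin\bigcup_iE_{b,i}$. Output $\widehat H_{uv}=1$ if $W^b_{uv}\le1/2$, and $\widehat H_{uv}=0$ otherwise.

### B. One round of removal

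We relax a community $xx^\top$ to a positive semidefinite matrix $X$ with diagonal $m$. The noise on $X$ turns out to be controlled by $\langle W,mm^\top\rangle$. This is not convex in $m$, so for $h\in[0,2]^n$ we use the convex upper bound

$$U_h(m)=\frac1n\sum_u\Big[m_uh_u+\Big(\frac{(Wm)_u}{n}-h_u\Big)_+\Big]\ \ge\ \langle W,mm^\top\rangle,\qquad m\in[0,1]^n. \tag{1}$$

A *window* is a pair $a=(h,\sigma)$ with $\sigma>0$. In a round with signal-to-noise ratio $\Lambda'$, its price is $c_a=80\sqrt{\sigma/\Lambda'}$, and it defines the convex sets

$$\mathcal M_a=\{m\in[0,1]^n:U_h(m)\le\sigma\},$$

$$\mathcal X_a=\{X\succeq0:\ X_{uv}\ge0\ \ \forall u,v,\quad \mathrm{diag}\,X\in\mathcal M_a,\quad \langle D,X\rangle\le c_a\}.$$

We cover the remaining weight by relaxed communities, paying the price of each:

$$\text{(CP)}\qquad \min\ \ \frac12\big\langle W,(J-Y)_+\circ(J-Y)_+\big\rangle+\frac1\tau\sum_a\lambda_ac_a\qquad\text{s.t.}\quad Y=\sum_aY_a,\quad Y_a\in\lambda_a\mathcal X_a,\quad\lambda_a\ge0 .$$

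**Algorithm 2** $RemovePairs(W,D,\Lambda',\tau,t)$

1. Draw $n$ independent samples, each consisting of $t$ independent uniform nodes.
2. For each sample $(w_1,\dots,w_t)$ and each $T\subseteq[t]$, form the vector $h_u=\frac2t\sum_{j\in T}W_{uw_j}$.
3. Form the windows $(h,2^j/\Lambda')$ for all these $h$ and $0\le j\le\lceil\log_2 (3n)\rceil$.
4. Solve (CP), and output $W'=W\circ(J-Y)_+$.

## III. Main Results

### A. Sufficient Conditions

**Random graph model.** The main theorem uses only the first of the three assumptions of [1].

**(A1)** Edges are independent. A pair is an edge with probability $p$ if it shares a community, and with probability $q<p$ otherwise.

Under (A1) we have $\mathbb E(p-A_{uv})^2\le p(1-q)$, and also $p-q\le p(1-q)$. Hence $\Lambda\le n$, and the entries $B_{uv}$, $u<v$, are independent with

$$\mathbb EB_{uv}=Z_{uv},\qquad \mathbb EB_{uv}^2\le n/\Lambda,\qquad |B_{uv}|\le n/\Lambda. \tag{2}$$

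Our upper bounds use nothing else about the data.

**Identifiability.** To pass from $H$ to the sets $V_k$, they must be determined by $H$. The next conditions quantify this, with $\beta,\delta\in(0,1]$. They are used only in Theorem 2.

**(B1)** For every $k$ and $u\notin V_k$, at least $\beta n$ nodes of $V_k$ share no community with $u$.

**(B2)** Any $K$ sets whose co-membership matrix $H'$ has $\mathrm{dist}(H',H)\le\delta$ can be numbered so that $|V_k'\triangle V_k|\le\beta n/8$ for all $k$.

### B. Results

The key lemma says that a round removes little weight from $Z$, while it takes the square root of the community mass.

**Lemma 1** *Fix a weight matrix $W$, and let $0<\Lambda'\le n$, $0<\tau\le1/4$ and $t\le n$. Let $D$ be symmetric with zero diagonal, and let its entries above the diagonal be independent with*

$$\mathbb ED_{uv}=W_{uv}Z_{uv},\qquad\mathbb ED_{uv}^2\le W_{uv}\,n/\Lambda',\qquad|D_{uv}|\le n/\Lambda'. \tag{3}$$

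*With probability at least $1-(K+1)2^{-n}$, the output of Algorithm 2 satisfies $0\le W'\le W$ and*

$$\langle W-W',Z\rangle\le4\tau\langle W',H\rangle, \tag{4}$$

$$Q(W')\le\frac{80}\tau\sqrt{\frac K{\Lambda'}\Big(8Q(W)+\frac{4K}t+\frac K{\Lambda'}\Big)}. \tag{5}$$

**Theorem 1** *Let $V_1,\dots,V_K$ be arbitrary sets, and assume (A1). For every integer $t\geq1$ with $t\rho\le K$, the output of $DetectCoMembers$ satisfies, with probability $1-O(n^22^{-n})$,*

$$\mathrm{dist}(\widehat H,H)\le\frac{CK}{\sqrt{t\Lambda}}.$$

*In particular, $t=K$ gives error $O(\sqrt{K/\Lambda})$, and $t=\lfloor K/\rho\rfloor$ gives error $O(\sqrt{K\rho/\Lambda})$.*

**Remark 1** *The second choice needs $\rho$ only up to a constant factor. Its error relative to $\rho$ is $O(\sqrt{K/(\Lambda\rho)})$. For equal disjoint communities $\rho\approx1/K$, so the requirement is $\Lambda\gtrsim K^2$. This is the order of the Kesten–Stigum bound when $p/q$ is bounded. Whenever the communities cover $V$ and $n\geq 2K$, we have $\rho\ge1/(2K)$, so overlap never raises the order of this requirement.*

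**Remark 2** *The theorem also applies to Boolean matrix completion. A matrix of Boolean rank $K$ is a union of $K$ all-ones rectangles. Take its rows and columns as the $n$ nodes, and add one community of all rows and one of all columns. Suppose each entry is seen with probability $\omega$ and flipped with known probability $f<1/2$, independently. Put $B_{uv}=(1-f-y)/(\omega(1-2f))$ if the value $y$ is seen, and $B_{uv}=0$ otherwise. Then (2) holds with $\Lambda=n\omega(1-2f)^2$. So for a square matrix, $O(nK/(\varepsilon^2(1-2f)^2))$ observations determine all but an $\varepsilon$ fraction of the entries.*

**Theorem 2** *Assume (A1), (B1), (B2) and $\Lambda\ge C(K/\delta^2+\beta^{-2}\log n)$. Given $K,\beta,\delta$, the sets $V_1,\dots,V_K$ can be recovered exactly, with probability $1-O(1/n)$, in time $2^{O(K^2/\delta^2)}\mathrm{poly}(n)$.*

Conditions (B1) and (B2) can hold with no pure nodes. An example follows the proof of Theorem 2.

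**Proposition 1** *$DetectCoMembers$ can be implemented in time $2^{O(t)}\mathrm{poly}(n)$, where the degree of the polynomial is an absolute constant.*

### C. Performance Comparison

The table shows when the error vanishes for arbitrary communities.

| Method | Signal required | Time |
|---|---|---|
| Exhaustive search | $\Lambda\gg K$ | $2^{nK}\mathrm{poly}(n)$ |
| Spectral bound for $2^K$ blocks [4] | $\Lambda\gg2^K$ | $\mathrm{poly}(n)$ |
| Max-norm relaxation | $\Lambda\gg K^2$ | $\mathrm{poly}(n)$ |
| Theorem 1, $1\le t\le K$ | $\Lambda\gg K^2/t$ | $2^{O(t)}\mathrm{poly}(n)$ |
| Theorem 1, $t=K$ | $\Lambda\gg K$ | $2^{O(K)}\mathrm{poly}(n)$ |

- The matrix $\sum_kx_kx_k^\top$ has max-norm at most $K$ and separates $H$ from $Z$ with unit margin. The methods of [10]–[12] therefore lead to error $O(K/\sqrt\Lambda)$. This is the case $t=1$, for which we claim no novelty. Proposition 2 shows that a better norm bound cannot improve the exponent of $K$.
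- The algorithms of [1] and [8] give exact recovery in time polynomial in both $n$ and $K$, but they need pure nodes or random memberships. Our results do not subsume theirs.

## IV. Lower Bounds

### A. Arbitrary estimators

**Theorem 3** *Let $K\ge2$, $n\ge4$ and $p-q\le1/2$. Under (A1),*

$$c\min(1,K/\Lambda)\ \le\ \inf_{\widehat H}\ \max_{V_1,\dots,V_K}\mathbb E\,\mathrm{dist}(\widehat H,H)\ \le\ C\min(1,K/\Lambda).$$

So $DetectCoMembers$ with $t=K$ has vanishing worst-case error whenever any estimator does.

### B. Low-degree polynomials

The failure of low-degree polynomials is standard evidence of computational hardness, though not a proof of it. Fix $K$, $\Lambda_0>0$ and an integer $1\le s\le K/2$. Let $p=4\Lambda_0/n$ and $q=2\Lambda_0/n$, so that $\Lambda\to\Lambda_0$ as $n\to\infty$. Let each node independently join a uniformly random set of $s$ communities. Then $\rho\to1-z_s$ in probability, where $z_s=\binom{K-s}s/\binom Ks$. In this regime our algorithm runs in polynomial time.

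**Theorem 4** *In each case below there is $\kappa>0$ such that every polynomial $f$ of degree at most $n^\kappa$ obeys the stated bound.*

*(a) If $s^2\le K/2$ and $\Lambda_0(1-z_s)\le K/16$, then $\mathbb E(f(A)-H_{12})^2\ge(1-z_s)/2-o(1)$.*

*(b) If $200K\le\Lambda_0\le Ke^{K/64}$, then for a suitable $s$,*

$$\mathbb E(f(A)-H_{12})^2\ge c\sqrt{\frac K{\Lambda_0\log(\Lambda_0/K)}}-o(1).$$

Part (a) matches the condition $\Lambda\rho\gtrsim K$ at every order of $\rho$ between $1/K$ and a constant. Part (b) accounts for the gap between the rates in Theorems 1 and 3.

### C. Norm-based relaxations

The usual analysis of a nuclear-norm or max-norm program compares its solution with a matrix $Y$ that fits $H$, and charges at least order $\|Y\|_*/(n\sqrt\Lambda)$ for the noise. By the next result, that analysis needs $\Lambda\ge K^{2-o(1)}$.

**Proposition 2** *For infinitely many $K$, there are $N=K^{1-o(1)}$ and families of $K$ communities on arbitrarily many nodes such that every $Y$ with $\|Y\|_*\le nN/8$ satisfies*

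$$\langle H,(J-Y)_+\rangle+\langle Z,Y_+\rangle\ge1/4 .$$

## V. Proofs

Two lemmas prepare for Lemma 1. The first finds a window for each community, and the second bounds the noise in a window.

**Lemma 2** *Fix $W$ and $x\in\{0,1\}^n$. With probability at least $1-2^{-n}$, some vector $h$ formed by Algorithm 2 satisfies $U_h(x)\le4\langle W,xx^\top\rangle+2/t$.*

*Proof:* For one sample, take $T=\{j:x_{w_j}=1\}$. Then $h_u=2\hat\mu_u$, where $\hat\mu_u$ is an average of $t$ independent variables in $[0,1]$ with mean $\mu_u=(Wx)_u/n$. Thus $\mathrm{Var}\,\hat\mu_u\le\mu_u/t$. For $\mu>0$,

$$(\mu-2\hat\mu)_+\le(\mu-\hat\mu)^2/\mu .$$

Hence $\mathbb E(\mu_u-h_u)_+\le1/t$, which is also true when $\mu_u=0$. It follows that $\mathbb EU_h(x)\le2\langle W,xx^\top\rangle+1/t$. By Markov's inequality, each of the $n$ independent samples succeeds with probability at least $1/2$. ∎

**Lemma 3** *Assume (3), and let $F=D-W\circ Z$. Fix a window $a=(h,\sigma)$ with $\sigma\ge1/\Lambda'$. With probability at least $1-e^{-4n}$, every $X\succeq0$ with $\mathrm{diag}\,X\in\mathcal M_a$ satisfies $|\langle F,X\rangle|\le c_a$.*

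*Proof:* We first reduce to $4^n$ possible diagonals. The set $\mathcal M_a$ is compact and convex. It contains a strictly positive vector, because $U_h(0)=0$. Let $m^*$ maximize $\sum_u\log m_u$ over it. First-order optimality gives $\sum_um_u/m^*_u\le n$ for all $m\in\mathcal M_a$. For such an $m$, define

$$j_u=\lfloor m_u/m_u^*\rfloor+1,\qquad\bar m_u=\min(1,j_um_u^*).$$

The $j_u$ are positive integers with sum at most $2n$, so at most $\binom{2n}n\le4^n$ vectors $\bar m$ arise. Moreover $m\le\bar m\le m+m^*$. Since $(m+m^*)/2\in\mathcal M_a$ and $W$ is nonnegative, (1) gives $\langle W,\bar m\bar m^\top\rangle\le4\sigma$.

Fix $\bar m$ and signs $s,s'\in\{\pm1\}^n$, and consider

$$S=\sum_{u\ne v}F_{uv}\sqrt{\bar m_u\bar m_v}\,s_us_v'=\sum_{u<v}F_{uv}\sqrt{\bar m_u\bar m_v}\,(s_us'_v+s_vs'_u).$$

The terms on the right are independent, centered and bounded by $b=4n/\Lambda'$. Their total variance is at most

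$$\frac{4n}{\Lambda'}\sum_{u<v}W_{uv}\bar m_u\bar m_v\le\frac{8n^3\sigma}{\Lambda'}=:\nu .$$

Bernstein's inequality gives $\mathbb P(S>\sqrt{2\nu y}+by)\le e^{-y}$. Take $y=7n$ and a union bound over at most $16^n$ triples $(\bar m,s,s')$. With probability at least $1-e^{-4n}$, all of them satisfy

$$S/n^2\le11\sqrt{\sigma/\Lambda'}+28/\Lambda'\le39\sqrt{\sigma/\Lambda'}.$$

Now let $X\succeq0$ have diagonal $m\in\mathcal M_a$. Since $m\le\bar m$, we can write $X_{uv}=\sqrt{\bar m_u\bar m_v}\,g_u^\top g_v$ with $\|g_u\|\le1$. Grothendieck's inequality (see [13]) states that, for every real matrix $M$ and all such vectors,

$$\Big|\sum_{u,v}M_{uv}\,g_u^\top g_v\Big|\le2\max_{s,s'\in\{\pm1\}^n}\sum_{u,v}M_{uv}s_us'_v .$$

With $M_{uv}=F_{uv}\sqrt{\bar m_u\bar m_v}$, this gives $|\langle F,X\rangle|\le78\sqrt{\sigma/\Lambda'}\le c_a$. ∎

**Proof of Lemma 1**

*Proof:* The windows are independent of $D$, and there are at most $n2^t(\log_2(3n)+2)\le16^n$ of them. So with probability at least $1-(K+1)2^{-n}$, the conclusion of Lemma 3 holds for every window and that of Lemma 2 holds for every $x_k$. We work on this event.

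The prices are positive and the sets $\mathcal X_a$ are compact, so (CP) has a minimizer. Write $P=\sum_a\lambda_ac_a$ for its total price. Since $Y$ is entrywise nonnegative, $0\le W'\le W$ and $W-W'\le W\circ Y$.

We use two optimality conditions. Multiplying all variables by a positive scalar preserves feasibility. Differentiating in this scalar gives

$$P=\tau\langle W',Y\rangle. \tag{6}$$

For $X\in\mathcal X_a$ and $\theta>0$, adding $\theta X$ to $Y_a$ and $\theta$ to $\lambda_a$ preserves feasibility, by convexity. Differentiating at $\theta=0$ gives

$$\langle W',X\rangle\le c_a/\tau\qquad\text{for all }X\in\mathcal X_a. \tag{7}$$

To prove (4), let $\ell=\langle W\circ Z,Y\rangle$. Each $X\in\mathcal X_a$ has $\langle W\circ Z,X\rangle=\langle D,X\rangle-\langle F,X\rangle\le2c_a$, so $\ell\le2P$. On pairs of $H$ we use $W'\circ Y\le W'$, which holds because $W'$ vanishes where $Y\ge1$. On pairs of $Z$ we use $W'\le W$. Then (6) gives

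$$\ell\le2\tau\langle W',Y\rangle\le2\tau\big(\langle W',H\rangle+\ell\big).$$

As $\tau\le1/4$, we obtain $\langle W-W',Z\rangle\le\ell\le4\tau\langle W',H\rangle$.

To prove (5), fix $k$ and take $h$ from Lemma 2. Let $\sigma_k$ be the least level $2^j/\Lambda'$ in Algorithm 2 that is at least $U_h(x_k)$. It exists because $U_h\le3$ and $\Lambda'\le n$. Then

$$\sigma_k\le2U_h(x_k)+1/\Lambda'\le8\langle W,x_kx_k^\top\rangle+4/t+1/\Lambda'.$$

Put $a=(h,\sigma_k)$. The diagonal of $x_kx_k^\top$ is $x_k\in\mathcal M_a$. Since $Z$ vanishes inside $V_k$, we have $\langle D,x_kx_k^\top\rangle=\langle F,x_kx_k^\top\rangle\le c_a$. Hence $x_kx_k^\top\in\mathcal X_a$. By (7) and Cauchy–Schwarz,

$$Q(W')\le\frac{80}\tau\sum_k\sqrt{\frac{\sigma_k}{\Lambda'}}\le\frac{80}\tau\sqrt{\frac K{\Lambda'}\sum_k\sigma_k},$$

which gives (5). ∎

**Proof of Theorem 1**

*Proof:* Put $r=K/t\ge\rho$, $\eta=\sqrt{t/\Lambda}$ and $\varepsilon=r\eta=K/\sqrt{t\Lambda}$. If $t\ge\Lambda$, the zero matrix has error $\rho\le\varepsilon$. So assume $t<\Lambda\le n$. We may also assume $K\le n$, since otherwise $\varepsilon\ge1$.

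Fix a pass $b$. Before round $i$, condition on the earlier batches of this pass, the entries of $B$ on them, and the node samples of its earlier rounds. This fixes $W$, which vanishes on those batches. Every other pair independently lies in $E_{b,i}$ with probability $\pi'_i\ge\pi_i$, and its entry of $B$ has its original law. By (2), condition (3) holds with $\Lambda'=\pi_i\Lambda$. Therefore (4) and (5) hold in all rounds of both passes, with probability $1-O(n^22^{-n})$.

Let $L=20480^2$. We claim that $Q(W)\le L8^ir$ at the start of round $i$. For $i=R$ this holds because $Q(J)\le K=tr\le2^Rr$. Suppose it holds for $i$. Since $K/\Lambda'=2^{i+2}r\eta^2$ and $\eta<1$,

$$8Q(W)+\frac{4K}t+\frac K{\Lambda'}\le(8L8^i+4+2^{i+2})\,r\le16L8^ir .$$

Thus (5) gives

$$Q(W')\le640\sqrt L\,4^i\,r\eta/\tau_i. \tag{8}$$

For $i\ge1$ the right side equals $2560\sqrt L\,8^ir=L8^{i-1}r$. Dropping the batch only lowers $Q$, so the claim follows by induction. For $i=0$, (8) gives $Q(W')\le C_1\varepsilon$ with $C_1=2560\sqrt L$. In particular,

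$$\langle W^b,H\rangle\le C_1\varepsilon. \tag{9}$$

Next, sum (4) over the rounds. Use $\langle W',H\rangle\le\rho$ for $i\ge1$, and $\langle W',H\rangle\le C_1\varepsilon$ for $i=0$. The total weight that Algorithm 2 removes from $Z$ is at most

$$\sum_{i\ge1}4\tau_i\rho+C_1\varepsilon\le\eta\rho+C_1\varepsilon\le(1+C_1)\varepsilon. \tag{10}$$

Consider a pair that pass $b$ misclassifies. If it shares a community, it has $W^b_{uv}>1/2$. If it does not, it has lost weight at least $1/2$. All of this loss came from Algorithm 2, because the pair lies in no batch of the pass. By (9) and (10), such pairs contribute at most $2(1+2C_1)\varepsilon$ to $\mathrm{dist}(\widehat H,H)$. Adding the two passes proves the theorem. ∎

The next lemma turns $\widehat H$ into $K$ sets, by the method of [14].

**Lemma 4** *Given $\widehat H$ and $\xi\in(0,1]$, one can find $K$ sets in time $2^{O(K^2/\xi^2)}\mathrm{poly}(n)$ whose co-membership matrix $H'$ satisfies $\mathrm{dist}(H',H)\le2\,\mathrm{dist}(\widehat H,H)+\xi$, with probability at least $1-2^{-n}$.*

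*Proof:* For $S,S'\subseteq[K]$, let $e_{uv}(S,S')=|\widehat H_{uv}-\mathbf 1\{S\cap S'\ne\emptyset\}|$ when $u\neq v$, and let $e_{uu}=0$. For distributions $\mu_v$ on subsets of $[K]$, put

$$g_u(S)=\frac1n\sum_{v,S'}\mu_v(S')e_{uv}(S,S').$$

Drawing memberships independently from the $\mu_v$ gives expected distance $\frac1n\sum_{u,S}\mu_u(S)g_u(S)$ from $\widehat H$. The method of conditional expectations finds memberships that do at least as well.

Sample $s=\lceil16K/\xi^2\rceil$ independent uniform nodes $w_j$. For each of the $2^{Ks}$ guesses $S_j$ of their memberships, put $\hat g_u(S)=\frac1s\sum_je_{uw_j}(S,S_j)$. By linear programming, minimize over $\mu$ the following upper bound on the expected distance:

$$\frac1n\sum_u\Big[\sum_S\mu_u(S)\hat g_u(S)+\max_S|g_u(S)-\hat g_u(S)|\Big].$$

At the correct guess and the true memberships, this exceeds $\mathrm{dist}(H,\widehat H)$ by at most $\frac2n\sum_u\max_S|g_u(S)-\hat g_u(S)|$. By Hoeffding's maximal inequality, that quantity has mean at most $2\sqrt{K/s}\le\xi/2$. So it is at most $\xi$ with probability at least $1/2$. Repeat $n$ times, keep the family closest to $\widehat H$, and apply the triangle inequality. ∎

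**Proof of Theorem 2**

*Proof:* Hold out each pair independently with probability $1/2$. The matrix that is zero on held-out pairs and $2B$ elsewhere satisfies (2) with $\Lambda/2$. Apply Theorem 1 to it with $t=K$, obtaining error at most $\delta/4$. Then apply Lemma 4 with $\xi=\delta/2$. By (B2), the resulting sets satisfy $|V_k'\triangle V_k|\le\beta n/8$.

Let $T_{uk}$ be the sum of $B_{uv}$ over held-out pairs $uv$ with $v\in V'_k$. Place $u$ in community $k$ if $T_{uk}<3\beta n/16$.

By (B1) and the Chernoff bound, except with probability $nKe^{-\beta n/64}$, every $u\notin V_k$ has at least $3\beta n/8$ held-out pairs $uv$ with $v\in V_k$ and $Z_{uv}=1$. Condition on such a split and on the sets $V'_k$. The held-out entries of $B$ are still independent and satisfy (2). The mean of $T_{uk}$ is at most $\beta n/8$ if $u\in V_k$, and at least $\beta n/4$ otherwise. Its variance is at most $n^2/\Lambda$, and its centered terms are bounded by $2n/\Lambda$. By Bernstein's inequality each decision is wrong with probability at most $e^{-c\beta^2\Lambda}$. Since $K\le\Lambda\le n$, a union bound completes the proof. ∎

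*An example without pure nodes.* Arrange $K\ge4$ classes $I_k$ of size $n/K$ in a ring, and let $V_k=I_k\cup I_{k+1}$. Then (B1) holds with $\beta=1/K$. We check (B2) with $\sqrt\delta=1/(40K^3)$.

The classes in which $V'_j$ has more than $\sqrt\delta n$ nodes must be pairwise adjacent. So they lie in one community $V_{k(j)}$, and $|V'_j\setminus V_{k(j)}|\le K\sqrt\delta n\le n/(40K)$. The sets with $k(j)\ne k$ together cover at most $K\sqrt\delta n^2$ pairs of $I_k\times I_{k+1}$. Hence those with $k(j)=k$ cover all but a $1/20$ fraction of these pairs. It follows that $k(\cdot)$ is a bijection and $|V_{k(j)}\setminus V'_j|\le n/(10K)$, which gives (B2).

**Proof of Proposition 1**

*Proof:* There are $O(\log(2t))$ rounds, each with $2^t\mathrm{poly}(n)$ windows. Each $\mathcal M_a$ is described by $O(n)$ linear inequalities, with auxiliary variables. After homogenizing by $\lambda_a$, (CP) is a semidefinite program of size $2^t\mathrm{poly}(n)$. Comparison with $Y=0$ shows that we may impose $\lambda_a\le n$. So a feasible solution $\tilde Y$ within $\theta=n^{-20}$ of optimal can be found in time $2^{O(t)}\mathrm{poly}(n)$.

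This accuracy suffices. The function $\phi(y)=\frac12(1-y)_+^2$ satisfies

$$\phi(\tilde y)-\phi(y)-\phi'(y)(\tilde y-y)\ge\tfrac12(\phi'(\tilde y)-\phi'(y))^2 .$$

With optimality of $Y$ and Cauchy–Schwarz, this gives $\mathrm{dist}(W\circ(J-\tilde Y)_+,W')\le\sqrt{2\theta}$. Round the new weights down to multiples of $n^{-10}$. For $K\le n$, (4) and (5) then hold up to an additive $O(n^{-9})$. This affects only the constants in Theorem 1, where $r,\varepsilon\ge1/n$. ∎

**Proof of Theorem 3**

*Proof:* Let $V_K$ consist of $\lceil n/2\rceil$ nodes. Among the other nodes choose as many disjoint groups of size $g=\min(\lfloor n/\Lambda\rfloor,\lfloor n/2\rfloor)$ as possible, up to $K-1$. Their total size is at least $cn\min(1,K/\Lambda)$. For each group $k$, let $V_k$ be that group together with an independent uniformly random subset of $V_K$. Any remaining communities are empty.

Each random membership bit determines $g$ pairs of $H$ and affects no others. The affinity $\alpha=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ satisfies

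$$1-\alpha\le p-q\le\tfrac12,\qquad1-\alpha\le\tfrac12(p-q)^2\Big(\frac1p+\frac1{1-q}\Big)\le\frac\Lambda n .$$

Hence $\alpha\ge e^{-2\Lambda/n}$. By Le Cam's two-point bound, any estimate of one of these pairs is wrong with probability at least $\alpha^{2g}/4\ge e^{-4}/4$. Summing over the pairs gives the lower bound.

For the upper bound, minimize $\langle B-J/2,H'\rangle$ over the at most $2^{nK}$ co-membership matrices $H'$. If $H'$ differs from $H$ on $m$ pairs, then $\sum_{u<v}(B_{uv}-\frac12)(H'_{uv}-H_{uv})$ has mean $m/2$. By (2) and Bernstein's inequality, it is nonpositive with probability at most $e^{-cm\Lambda/n}$. A union bound and integration of the tail give expected error $O(K/\Lambda)$. ∎

**Proof of Theorem 4**

*Proof:* We use the following theorem of Sohn and Wein [17, Theorems 2.8 and 6.1]. Let labels $\sigma_u$ be drawn independently from a fixed positive distribution $\pi$ on a finite set. Let edges have probabilities $\Gamma_{\sigma_u\sigma_v}/n$, where $\Gamma$ is a fixed positive symmetric matrix with $\Gamma\pi=d\mathbf 1$. Let $\lambda$ be the second largest eigenvalue modulus of $\mathrm{diag}(\pi)\Gamma/d$. Then there are $\kappa,C'>0$, depending on the model, such that every polynomial $f$ of degree at most $D\le n^\kappa$ satisfies

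$$\mathbb E\big[f(A)(\Gamma_{\sigma_1\sigma_2}-d)\big]\le\Big(\mathbb Ef(A)^2\cdot\frac{C'}n\sum_{j=1}^D(d\lambda^2)^j\Big)^{1/2}.$$

In our model the labels are $s$-subsets, and $\Gamma_{SS'}=4\Lambda_0-2\Lambda_0\mathbf 1\{S\cap S'=\emptyset\}$. So $d\ge2\Lambda_0$ and $\Gamma_{\sigma_1\sigma_2}-d=2\Lambda_0(H_{12}-\mathbb EH_{12})$. The disjointness graph on $s$-subsets has eigenvalues $(-1)^j\binom{K-s-j}{s-j}$ for $0\le j\le s$, where $j=0$ corresponds to the constant vector [19]. Therefore

$$d\lambda=\frac{2\Lambda_0z_ss}{K-s},\qquad d\lambda^2\le\frac{8\Lambda_0z_s^2s^2}{K^2}.$$

Take $\kappa<1$ and apply the cited bound to $f-\mathbb EH_{12}$. Expanding the square shows that

$$8\Lambda_0z_s^2s^2\le K^2\quad\Longrightarrow\quad\mathbb E(f(A)-H_{12})^2\ge z_s(1-z_s)-o(1). \tag{11}$$

Note also that $1-s^2/K\le z_s\le e^{-s^2/K}$.

In case (a), these inequalities give $z_s\ge1/2$ and $s^2/K\le2(1-z_s)$. So (11) applies and proves the claim.

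In case (b), put $\ell=\log(\Lambda_0/K)$, $s_0=\lceil\sqrt{K\ell}\rceil\le K/4$ and $\zeta=K/(3s_0\sqrt{\Lambda_0})$. Then

$$\frac13\ge\zeta\ge\frac16\sqrt{\frac K{\Lambda_0\ell}}\ge\frac K{\Lambda_0}\ge z_{s_0}.$$

Let $s\le s_0$ be least with $z_s\le\zeta$, noting that $z_0=1$. Since

$$\frac{z_s}{z_{s-1}}=\frac{(K-2s+2)(K-2s+1)}{(K-s+1)^2}\ge\frac14,$$

we have $\zeta/4\le z_s\le\zeta$. So (11) applies, and $z_s(1-z_s)\ge\zeta/6$. ∎

**Proof of Proposition 2**

*Proof:* Alon, Moitra and Sudakov [18] construct, for infinitely many $N$, a graph on $N$ vertices with $(1-o(1))\binom N2$ edges that is an edge-disjoint union of $M=N^{1+o(1)}$ induced matchings. Let $m>M$ be a power of two. Take orthogonal vectors $f_1,\dots,f_M\in\{\pm1\}^m$, each with sum zero, from a Hadamard matrix.

The nodes are the pairs $(x,a)\in[N]\times[m]$, and there are $K=2M$ communities $(j,\pm1)$. Node $(x,a)$ joins $(j,f_j(a))$ for every matching $j$ that covers $x$. If $xy$ is an edge of matching $j$, no other matching covers both $x$ and $y$, because the matchings are induced. So $(x,a)$ and $(y,a')$ share a community exactly when $f_j(a)=f_j(a')$.

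Let $S$ have block $f_jf_j^\top$ at each such $(x,y)$, and zero blocks elsewhere. Then $\langle S,H\rangle=1/2-o(1)$. The vectors $e_x\otimes f_j$, over all $x$ covered by $j$, are orthogonal. The matrix $S/m$ permutes them and vanishes on their orthogonal complement. So $S$ has spectral norm $m=n/N$. On its support, $S$ equals $1$ on $H$ and $-1$ on $Z$. Hence, for large $N$,

$$\langle H,(J-Y)_+\rangle+\langle Z,Y_+\rangle\ge\langle S,H\rangle-\langle S,Y\rangle\ge\frac12-o(1)-\frac{\|Y\|_*}{nN}\ge\frac14 .\qquad∎$$

## VI. Conclusion

The co-membership structure of $K$ arbitrary communities can be learned at the information-theoretic scale $\Lambda\gg K$ in time $2^{O(K)}\mathrm{poly}(n)$. The Kesten–Stigum scale, written as $\Lambda\rho\gtrsim K$, suffices for every pattern of overlap. The method removes explained pairs in rounds, so that each convex program faces less noise than the one before.

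The algorithm is theoretical. Its constants are large, we have not implemented it, and with $t=K$ it runs in polynomial time only for $K=O(\log n)$. We do not know whether the scale $\Lambda\asymp K$ can be reached in time polynomial in both $n$ and $K$. The factor $\sqrt{\log(\Lambda/K)}$ between Theorems 1 and 4 also remains open.
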